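\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=7in,textheight=9in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Prediction of a Linear Gaussian Dynamical System\\ with Subquadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a moving target from a stream can be formulated as prediction in a linear Gaussian dynamical system. At each round, the learner observes a Gaussian feature vector and its noisy inner product with a hidden $d$-dimensional state. The Kalman filter is the optimal predictor, but it stores a data-dependent $d\times d$ covariance matrix. We determine the best prediction loss attainable with less memory. It is given by a deterministic Riccati recursion, and it is attained by a filter that stores only a state estimate and whose gain matrices are fixed in advance. If $r$ is the effective dimension of the recursion, then no algorithm with $o(r^2)$ bits improves on this filter to leading order, either over $O(r)$ rounds or in a steady state that forgets on that time scale. The algorithm may be nonlinear and computationally unbounded, and the system matrices need not commute. For $r$ of order $d$, we obtain two consequences. First, there is a stable system for which coming within $20\%$ of the Kalman filter requires $\Omega(d^2)$ bits. Second, with subquadratic memory the loss grows exponentially once the entropy of the dynamics exceeds half a nat per measurement. This threshold is sharp, and the Kalman filter is not subject to it.
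\end{abstract}

\section{Introduction}

The Linear Gaussian Dynamical System (LGDS) is the basic model for learning from a stream whose target moves. A hidden state in $\R^d$ evolves linearly. At each round, a learner receives a feature vector, predicts a noisy inner product of that vector with the state, and updates its memory. The Kalman filter \cite{kalman} minimizes the squared prediction error. However, when the features change between rounds, its error covariance depends on the data, so about $d^2$ numbers must be carried forward. The least-mean-squares (LMS) rule \cite{widrow} carries only $d$. Many methods try to close the gap with an isotropic \cite{fernandez}, low-rank \cite{chang}, or ensemble \cite{evensen} approximation of the covariance. The same choice arises in the design of recurrent sequence models \cite{bui}.

Sharan, Sidford, and Valiant \cite{ssv} asked whether methods with subquadratic memory can match second-order methods. For a \emph{constant} state and nearly noiseless Gaussian measurements, they proved that accuracy $\epsilon$ requires $\Omega(d\log\log(1/\epsilon))$ samples. For exact measurements, the optimal order $\Omega(d\log(1/\epsilon))$ was obtained recently \cite{oai1,oai2,oai3}, with the explicit bound $2^{-16}d\log_2(1/\epsilon)$ in \cite{oai3}. To the best of our knowledge, the question has remained open for a \emph{moving} state. Bounds up to a constant factor do not answer it. The tracking error results from a balance between the rate of learning and the rate at which the dynamics create uncertainty, and a constant factor in the first rate can decide between bounded and exponentially growing error. In addition, general dynamics destroy the rotational symmetry of the static problem.

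This work answers the question for a general LGDS with Gaussian features.

\medskip
\noindent\textbf{Our Contributions:}
\begin{itemize}
\item We describe a Riccati recursion whose loss is attained by a filter that stores one rounded vector. (See Section \ref{sec:filter}.)
\item Our main result is that no learner with $o(r^2)$ bits improves on this recursion to leading order, where $r$ is its effective dimension. The bound does not depend on $d$, and it allows time-varying, unstable, and non-commuting system matrices. We also prove a steady-state version that holds uniformly in time. There, LMS with a constant matrix gain is asymptotically optimal among all such learners. (See Section \ref{sec:lower}.)
\item We prove that tracking with subquadratic memory has a sharp threshold at entropy $1/2$. (See Section \ref{sec:threshold}.)
\item We separate subquadratic memory from the Kalman filter, by a constant factor for a stable system and by an exponentially growing factor for an unstable one. (See Section \ref{sec:compare}.)
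\end{itemize}

\noindent\textbf{Related Work}

\noindent Filters with precomputed gains are classical in adaptive estimation \cite{ljung,sternad}. Optimizing such a gain against a random measurement leads to a modified Riccati equation, as in \cite{sinopoli}. For a changing measurement vector, \cite{gornet} computes the Kalman gain from a static covariance matrix. Our filter is of this type, and we claim no novelty for its form. What is new is that it is optimal among all finite-memory algorithms below the quadratic scale.

Other memory lower bounds for static linear prediction include \cite{steinhardt,dagan}. Our proof controls a maximum over memory states by a high moment, following \cite{raz,ssv}. It expands this moment over copies of the unknown state, as do the arguments in \cite{ssv,oai2}. To lose no constant and to dispense with symmetry, we add two steps. The copies are recentered by a linear function of the features, and the resulting measure is written as a mixture of Kalman posteriors. Finally, our threshold resembles the data-rate theorems \cite{tatikonda,nair}. Those restrict the channel between the sensor and the estimator. Here every measurement arrives with unlimited precision, and only the memory is restricted.

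\section{Problem Formulation}\label{sec:problem}

For $t=0,1,\dots$, the data are generated by the LGDS
\begin{equation}\label{eq:lgds}
\begin{cases}
z_{t+1}=\Gamma_tz_t+\xi_t, & z_0\sim\N(0,P_0),\\
y_t=\langle c_t,z_t\rangle+\eta_t, & c_t\sim\N(0,I_d),
\end{cases}
\end{equation}
where $\xi_t\sim\N(0,Q_t)$, $\eta_t\sim\N(0,\sigma_t^2)$, and $\sigma_t>0$. The initial state, features, and noises are mutually independent. The matrices $P_0$ and $Q_t$ may be singular. Features with a known covariance $\Sigma\succ0$ reduce to \eqref{eq:lgds} by taking $\Sigma^{1/2}z_t$ as the state. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Logarithms are natural, and $C$ is an absolute constant that may change between lines.

An \emph{$S$-bit learner} has a memory $M_t\in\{0,1\}^S$. It predicts and updates by
\begin{equation*}
\hat y_t=f_t(M_t,c_t),\qquad M_{t+1}=F_t(M_t,c_t,y_t).
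\end{equation*}
The initial memory and the measurable maps $f_t,F_t$ are arbitrary. They may depend on the system parameters and on a random seed that is independent of \eqref{eq:lgds}. Only the information about the data that is carried between rounds is counted. In a recurrent network, this is the hidden state and not the weights. The learner's loss at round $t$ is
\begin{equation*}
\ell_t\triangleq\E\left[(y_t-\hat y_t)^2\right].
\end{equation*}

\section{Predicting with a Precomputed Covariance}\label{sec:filter}

After a measurement, the Kalman filter replaces its covariance $P$ by $P-Pc_tc_t^\top P/(c_t^\top Pc_t+\sigma_t^2)$. This matrix depends on all past features. We consider instead the deterministic recursion
\begin{equation}\label{eq:riccati}
\begin{cases}
s_t\triangleq\sigma_t^2+\tr P_t, & L_t\triangleq P_t(s_tI+2P_t)^{-1},\\
P_t^+\triangleq P_t-L_tP_t, & P_{t+1}\triangleq\Gamma_tP_t^+\Gamma_t^\top+Q_t,
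\end{cases}
\end{equation}
and the associated filter
\begin{equation}\label{eq:filter}
\hat z_0=0,\qquad \hat y_t=\langle c_t,\hat z_t\rangle,\qquad
\hat z_{t+1}=\Gamma_t\bigl(\hat z_t+L_tc_t(y_t-\hat y_t)\bigr).
\end{equation}
The lower bound needs one assumption, which says that no single direction dominates the prediction error.

\begin{assumption}\label{as:r}
There is a number $r>0$, the \emph{effective dimension}, such that $\|P_t\|\le s_t/r$ for all rounds $t$ under consideration.
\end{assumption}

The following lemma collects the properties of \eqref{eq:riccati} that we use. It is proved in Appendix \ref{app:riccati}.

\begin{lemma}\label{lem:riccati}
The recursion \eqref{eq:riccati} has the following properties.
\begin{enumerate}[(a)]
\item Let $\Phi_L(P)\triangleq\E[(I-Lc_tc_t^\top)P(I-Lc_tc_t^\top)^\top]+\sigma_t^2LL^\top$. Then $\Phi_L(P_t)\succeq P_t^+$ for every matrix $L$, with equality at $L=L_t$. The map $P_t\mapsto P_{t+1}$ is monotone in the semidefinite order.
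\item $P_t^+$ is the conditional covariance of $z\sim\N(0,P_t)$ given $z+w$, where $w\sim\N(0,s_tI+P_t)$ is independent of $z$.
\item Suppose that the system is time-invariant and $P_0=0$. Then $P_t$ is nondecreasing, and it converges to a fixed point if $\Gamma$ has spectral radius below one. If $r\ge2$, $\|\Gamma\|^2\le1+1/(4r)$, and $\|Q\|\le\sigma^2/(4r^2)$, then Assumption \ref{as:r} holds for all $t$.
\end{enumerate}
\end{lemma}

\begin{remark}
Learning $d$ coordinates takes on the order of $d$ measurements. The natural scaling for tracking is therefore $\|\Gamma\|\le1+O(1/d)$ and $\|Q\|=O(\sigma^2/d^2)$, under which $d$ rounds of process noise contribute $O(\sigma^2)$ to the loss. In this scaling, Lemma \ref{lem:riccati}(c) gives $r=\Omega(d)$.
\end{remark}

Theorem \ref{thm:upper} shows that the loss $s_t$ is attained with little memory. Its proof is in Appendix \ref{app:upper}.

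\begin{theorem}\label{thm:upper}
Let $1\le n\le\infty$ and $\zeta\in(0,1]$. Suppose that $Q_t\succeq qI\succ0$, $\E|z_t|^2\le Z$, and $\tr P_t\le Z$ for all rounds $t\le n$. Then a rounded version of \eqref{eq:filter} uses $O\bigl(d\log(2Z/(\zeta q))\bigr)$ bits and satisfies
\begin{equation*}
\E\left[(z_t-\hat z_t)(z_t-\hat z_t)^\top\right]\preceq(1+\zeta)P_t,\qquad \ell_t\le(1+\zeta)s_t
\end{equation*}
for all these rounds. The same holds if the covariance of $z_0$ is only bounded above by $P_0$.
\end{theorem}

\section{Optimality under Subquadratic Memory}\label{sec:lower}

The filter above discards each feature vector after one use. A learner with more memory could keep past samples, a sketch of the covariance, or any nonlinear summary of the data. Our main theorem, proved in Appendix \ref{app:lower}, shows that none of this helps to leading order until the memory reaches order $r^2$.

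\begin{theorem}\label{thm:lower}
There are absolute constants $C,\varepsilon_0>0$ with the following property. Let Assumption \ref{as:r} hold for $t\le n$, and suppose that
\begin{equation}\label{eq:eps}
\varepsilon\triangleq\left(\frac{S+r}{r^2}\right)^{1/6}\le\varepsilon_0.
\end{equation}
Then every $S$-bit learner satisfies
\begin{equation}\label{eq:main}
\ell_n\ge s_n\exp\bigl(-C\varepsilon(1+n/r)\bigr).
\end{equation}
More generally, let $W\succeq0$ and $\tau\ge0$ be such that $\bar s\triangleq\tau+\tr(WP_n)>0$ and $\|W^{1/2}P_nW^{1/2}\|\le\bar s/r$. Then every estimate $\tilde z$ computed from $M_n$ and the seed satisfies
\begin{equation}\label{eq:weighted}
\tau+\E\bigl|W^{1/2}(z_n-\tilde z)\bigr|^2\ge\bar s\exp\bigl(-C\varepsilon(1+n/r)\bigr).
\end{equation}
\end{theorem}

Suppose that $r=\Omega(d)$, $n=O(d)$, and $Z/q$ is polynomial in $d$. Theorems \ref{thm:upper} and \ref{thm:lower} then show that the optimal loss is $(1+o(1))s_n$ throughout the range $d\log d\ll S\ll d^2$. By \eqref{eq:weighted}, the same filter is simultaneously optimal for every quadratic error criterion of effective dimension $\Omega(d)$.

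\subsection{Steady-State Performance}

The factor in \eqref{eq:main} deteriorates slowly with $n$. This deterioration disappears when the process noise makes the system forget. The proof of the next theorem is in Appendix \ref{app:steady}.

\begin{theorem}\label{thm:steady}
Let the system be time-invariant with $Q\succ0$ and any initial covariance. Let $P$ be a fixed point of \eqref{eq:riccati}. Set $s=\sigma^2+\tr P$ and $r=s/\|P\|$, and let $\mu>0$ satisfy $Q\succeq\mu P$. If \eqref{eq:eps} holds, then every $S$-bit learner satisfies
\begin{equation*}
\ell_n\ge s\left(1-C\varepsilon\left(1+\frac{\log(1/\varepsilon)}{\mu r}\right)\right)
\qquad\text{for all } n\ge\left\lceil\mu^{-1}\log(1/\varepsilon)\right\rceil .
\end{equation*}
\end{theorem}

For stable $\Gamma$ and an initial covariance at most $P$, Theorem \ref{thm:upper} attains $(1+\zeta)s$ at every round with the constant gain $P(sI+2P)^{-1}$. Therefore, when $\mu r=\Omega(1)$, this time-invariant filter is asymptotically at least as good as every learner with $o(r^2)$ bits.

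\subsection{A Threshold for Unstable Systems}\label{sec:threshold}

The entropy of $\Gamma$ is $\mathcal H\triangleq\sum_{i=1}^d\max\{0,\log|\lambda_i(\Gamma)|\}$, where $\lambda_i(\Gamma)$ are its eigenvalues. In \eqref{eq:riccati}, a measurement lowers $\frac12\log\det P_t$ by less than $1/2$, however small the measurement noise is. This leads to the following theorem, proved in Appendix \ref{app:threshold}.

\begin{theorem}\label{thm:threshold}
Fix $\kappa\ge1$ and $\delta\in(0,1/2)$. There are $c,d_0>0$, depending only on $\kappa$ and $\delta$, such that the following holds for $d\ge d_0$. Let the system be time-invariant with
\begin{equation*}
z_0=0,\qquad\|\Gamma\|^2\le1+\frac\kappa d,\qquad\frac{\sigma^2}{\kappa d^2}I\preceq Q\preceq\frac{\kappa\sigma^2}{d^2}I .
\end{equation*}
\begin{enumerate}[(a)]
\item If $\mathcal H\ge1/2+\delta$, then every learner with at most $cd^2$ bits has $\ell_t\ge\frac{\sigma^2}{4\kappa^2}e^{\delta t/d}$ for all $t$.
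\item If $\mathcal H\le1/2-\delta$ and $\Gamma$ is normal, then for every $n\ge1$ there is a learner with $O(\kappa n+d\log(\kappa dn))$ bits that has $\ell_t\le4\kappa\sigma^2/\delta^2$ for all $t\le n$.
\end{enumerate}
\end{theorem}

The term $\kappa n$ pays for storing an estimate of a state that grows exponentially. For horizons $d\ll n\ll d^2$, the memory in (b) is subquadratic and the loss in (a) diverges. Hence the constant $1/2$ is sharp.

\section{Comparison with the Kalman Filter}\label{sec:compare}

We now show that these limits are caused by the memory constraint. Consider the family
\begin{equation}\label{eq:example}
\Gamma=\gamma I,\qquad Q=d^{-2}I,\qquad z_0=0,
\end{equation}
and let $\ell_t^{\mathrm K}$ be the loss of the Kalman filter. Theorem \ref{thm:compare} is proved in Appendix \ref{app:compare}.

\begin{theorem}\label{thm:compare}
The following statements hold for the LGDS \eqref{eq:example}.
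\begin{enumerate}[(a)]
\item Let $\gamma^2=1-10^{-3}/d$ and $\sigma^2=10^{-3}$. There is an absolute constant $c>0$ such that, for all large $d$, we have $\sup_t\ell^{\mathrm K}_t\le0.831$, while every learner with at most $cd^2$ bits has $\liminf_t\ell_t\ge0.999$.
\item Let $\gamma=e^{\mathcal H/d}$ with $\mathcal H>1/2$ fixed, and let $\sigma=1$. There is $c=c(\mathcal H)>0$ such that, for all large $d$, we have $\sup_t\ell_t^{\mathrm K}\le1/c$, while every learner with at most $cd^2$ bits has $\ell_t\ge ce^{ct/d}$ for all $t$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

We have characterized the best loss for predicting a LGDS from Gaussian features with subquadratic memory. It is given by the recursion \eqref{eq:riccati} and attained by storing one vector. No data-dependent approximation of the Kalman covariance improves the leading order until it occupies $\Omega(r^2)$ bits.

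Several questions remain. We do not expect the exponent $1/6$ in \eqref{eq:eps} to be tight, and we have not determined the optimal loss when $S$ is a constant multiple of $r^2$. The lower bound also applies when the system is unknown, but our filter uses the system parameters, so the memory cost of learning them is open. Finally, the proof uses Gaussian features. Some condition on the features is needed, since the Kalman covariance stays diagonal for a diagonal system that is measured one coordinate at a time.

\appendix

\section{Proof of Lemma \ref{lem:riccati}}\label{app:riccati}

\begin{proof}
(a) For a standard Gaussian $c$, we have $\E[cc^\top Pcc^\top]=2P+(\tr P)I$. Hence
\begin{equation*}
\Phi_L(P_t)=P_t-LP_t-P_tL^\top+L(s_tI+2P_t)L^\top=P_t^++(L-L_t)(s_tI+2P_t)(L-L_t)^\top .
\end{equation*}
If $P\preceq P'$ and $L'$ is the optimal gain for $P'$, then $P^+\preceq\Phi_{L'}(P)\preceq\Phi_{L'}(P')=(P')^+$.

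(b) The conditional covariance is $P_t-P_t(P_t+s_tI+P_t)^{-1}P_t=P_t^+$.

(c) Since $P_1\succeq P_0$, part (a) shows that $P_t$ and $s_t$ are nondecreasing. For stable $\Gamma$, the sequence is bounded by the stationary covariance of the state, so it converges to a fixed point. Now suppose that $\|P_t\|\le s_t/r$. The update maps an eigenvalue $x$ of $P_t$ to $x(s_t+x)/(s_t+2x)$, which is increasing in $x$. Thus $\|P_t^+\|\le\frac{s_t}{r}\cdot\frac{r+1}{r+2}\le\frac{s_t}r(1-\frac1{2r})$, and
\begin{equation*}
\|P_{t+1}\|\le\frac{s_t}r\left(1-\frac1{4r}\right)+\frac{\sigma^2}{4r^2}\le\frac{s_t}{r}\le\frac{s_{t+1}}r .\qedhere
\end{equation*}
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
Set $\Delta=\sqrt{\zeta q}$ and $R=10Z^{3/2}/(\zeta q)$. At round $t$, compute $w=\Gamma_t(\hat z_t+L_tc_t(y_t-\hat y_t))$. If $|w|>R$, set $\hat z_{t+1}=0$. Otherwise, round each coordinate of $w$ independently and without bias to an adjacent multiple of $\Delta$. This takes at most $d\lceil\log_2(2R/\Delta+3)\rceil$ bits, which is of the stated order.

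Let $E_t$ be the second moment matrix of $z_t-\hat z_t$. Suppose that $E_t\preceq(1+\zeta)P_t$, which holds at $t=0$. By Lemma \ref{lem:riccati}(a),
\begin{equation*}
\E\left[(z_{t+1}-w)(z_{t+1}-w)^\top\right]=\Gamma_t\Phi_{L_t}(E_t)\Gamma_t^\top+Q_t\preceq(1+\zeta)P_{t+1}-\zeta Q_t .
\end{equation*}
In particular, $\E|w|^2\le6Z$. Rounding adds at most $(\Delta^2/4)I$ to this matrix. Resetting adds at most the identity times
\begin{equation*}
\E\left[|z_{t+1}|^2\mathbf 1\{|w|>R\}\right]\le\left(\E|z_{t+1}|^4\right)^{1/2}\frac{(\E|w|^2)^{1/2}}R\le\frac{\sqrt3Z\sqrt{6Z}}R\le\frac{\zeta q}2 .
\end{equation*}
The two additions sum to at most $\zeta Q_t$, so $E_{t+1}\preceq(1+\zeta)P_{t+1}$. Finally, $\ell_t=\sigma_t^2+\tr E_t$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We bound a large negative moment of the final error by working backward in time, one block of rounds at a time. Subsection \ref{app:block} treats one block, and Subsection \ref{app:chain} chains the blocks.

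Fix $p>0$. For a measurable function $h$ with values in $[0,\infty]$ and a matrix $V\succeq0$, define
\begin{equation*}
[h]_V\triangleq\sup_{b}\ \sup_{0<\lambda\le1}\ \lambda^p\,\E_{x\sim\N(b,\lambda V)}\,h(x).
\end{equation*}
A Gaussian with covariance at least $\lambda V$ is a mixture of translates of $\N(0,\lambda V)$. Therefore,
\begin{equation}\label{eq:mix}
\E\,h(x)\le\lambda^{-p}[h]_V\quad\text{if $x$ is Gaussian, $\mathrm{Cov}(x)\succeq\lambda V$, and $0<\lambda\le1$.}
\end{equation}
We use three further elementary bounds:
\begin{align}
-\tfrac12\log(1-2x)&\le x+2x^2 &&\text{for }0\le x\le1/4,\label{eq:log}\\
v+\log\det(I+T)&\ge\frac{\log(1+x)}x\,(v+\tr T)&&\text{for }v\ge0,\ x>0,\ 0\preceq T\preceq xI,\label{eq:concave}\\
\int_{u\in\R^k,\ |u|>8\sqrt k}\left(\frac{4k}{|u|^2}\right)^kdu&\le(2\pi)^{k/2}.\label{eq:tail}
\end{align}
The bound \eqref{eq:concave} follows from concavity of the logarithm. The integral in \eqref{eq:tail} equals $(4k)^k(64k)^{-k/2}$ times the volume of the unit ball, and that volume is at most $(2\pi e/k)^{k/2}$.

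We also use \cite[Lemma 3.4]{tropp}: independent random symmetric matrices $Y_i$ for which the expectations exist satisfy
\begin{equation}\label{eq:tropp}
\E\tr\exp\Bigl(\sum_iY_i\Bigr)\le\tr\exp\Bigl(\sum_i\log\E e^{Y_i}\Bigr).
\end{equation}

\subsection{One Block}\label{app:block}

In the next lemma, $\omega$ represents the path of the state during a block, and $m$ is the memory at the end of the block. The lemma says that a memory of limited size behaves as if the posterior precision of $\omega$ were a fixed matrix $J$.

\begin{lemma}\label{lem:block}
Let $k$ be an integer with $2\le k\le\rho/256$, and let $0<p\le\rho/8$. For $i=1,\dots,k$, let $B_i\in\R^{d\times D}$ and $\nu_i>0$ be such that $H_i\triangleq B_i^\top B_i$ satisfies
\begin{equation*}
\nu_i^2+\tr H_i=1,\qquad\|H_i\|\le1/\rho .
\end{equation*}
Let $y_i=\langle c_i,B_i\omega\rangle+\nu_i\eta_i$, where $\omega\in\R^D$, $c_i\in\R^d$, and $\eta_i\in\R$ are independent standard Gaussians. Set $J\triangleq I+\sum_iH_i$. Then, for any $2^S$ nonnegative measurable functions $h_m$ and any measurable choice of index $m(c,y)$,
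\begin{equation*}
\E\,h_{m(c,y)}(\omega)\le10\rho^2\,2^{S/k}\exp\left(\frac{Ck^2}\rho+\frac{2kp^2}{\rho^2}\right)\max_m\,[h_m]_{J^{-1}} .
\end{equation*}
\end{lemma}

\begin{proof}
\emph{Step 1: recentering.} Write $c=(c_1,\dots,c_k)\in\R^{kd}$. Let $A$ be the matrix with rows $c_i^\top B_i$, and let $N=\mathrm{diag}(\nu_i^2)$. Let $\varphi$ and $\psi$ be the densities of $\N(0,I_D)$ and $\N(0,N)$. Then
\begin{equation}\label{eq:start}
\E\,h_{m(c,y)}(\omega)\le\int_{\R^k}\E_c\left[\max_m\int h_m(\omega)\varphi(\omega)\psi(y-A\omega)\,d\omega\right]dy .
\end{equation}
Fix $y$, and let $a$ be its projection onto the ball of radius $8\sqrt k$ about the origin. Define
\begin{equation*}
y'=y-Na,\qquad b=A^\top a=\sum_ia_iB_i^\top c_i=\mathcal Bc,
\end{equation*}
where the matrix $\mathcal B$ does not depend on $c$. Completing the square gives
\begin{equation*}
\varphi(\omega)\psi(y-A\omega)=\Psi\,\varphi(\omega-b)\,\psi(y'-A\omega),\qquad
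\Psi\triangleq\exp\left(-a^\top y+\tfrac12a^\top Na+\tfrac12|b|^2\right).
\end{equation*}
Let $Z_m=\int h_m(\omega)\varphi(\omega-b)\psi(y'-A\omega)\,d\omega$. We apply the Cauchy--Schwarz inequality, then $k\ge2$, and then $\max_mZ_m^k\le\sum_mZ_m^k$. The expectation in \eqref{eq:start} is at most
\begin{equation}\label{eq:holder}
(\E_c\Psi^2)^{1/2}\ 2^{S/k}\max_m\,(\E_cZ_m^k)^{1/k}.
\end{equation}
The vector $b$ is a centered Gaussian with covariance $T=\sum_ia_i^2H_i$. We have $\|T\|\le|a|^2/\rho\le1/4$ and $a^\top Na+\tr T=|a|^2$. By \eqref{eq:log}, $\E e^{|b|^2}=\det(I-2T)^{-1/2}\le\exp(\tr T+2|a|^4/\rho)$. Hence
\begin{equation*}
(\E_c\Psi^2)^{1/2}\le\exp\left(-a^\top y+\tfrac12|a|^2+Ck^2/\rho\right).
\end{equation*}
Inside the ball, $\exp(-a^\top y+|a|^2/2)=e^{-|y|^2/2}$. Outside, it is at most $e^{-4\sqrt k|y|}\le(4k/|y|^2)^k$. By \eqref{eq:tail},
\begin{equation}\label{eq:psi}
\int_{\R^k}(\E_c\Psi^2)^{1/2}\,dy\le2(2\pi)^{k/2}e^{Ck^2/\rho}.
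\end{equation}

\emph{Step 2: integrating out the features.} Keep $y$ fixed. For $j=1,\dots,k$, let $\omega^j=\mathcal Bc+g^j$, where the $g^j$ are standard Gaussians, independent of each other and of $c$. Then
\begin{equation}\label{eq:copies}
\E_cZ_m^k=\E\prod_{j=1}^kh_m(\omega^j)\,\psi(y'-A\omega^j).
\end{equation}
Condition on $\Omega=(\omega^1,\dots,\omega^k)$. Then $c$ is Gaussian with covariance $\Lambda^{-1}$, where $\Lambda=I+k\mathcal B^\top\mathcal B$. The array $(\langle c_i,B_i\omega^j\rangle)_{i,j}\in\R^{k^2}$ is a linear function $\mathcal Tc$ of $c$. Let $N'$ be the diagonal matrix with entry $\nu_i^2$ at index $(i,j)$. The conditional expectation of $\prod_j\psi(y'-A\omega^j)$ is a value of a Gaussian density with covariance $N'+\mathcal T\Lambda^{-1}\mathcal T^\top$. Therefore,
\begin{equation}\label{eq:density}
\E\Bigl[\prod_j\psi(y'-A\omega^j)\Bigm|\Omega\Bigr]\le(2\pi)^{-k^2/2}\det(N'+\mathcal T\Lambda^{-1}\mathcal T^\top)^{-1/2}.
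\end{equation}

We next remove $\Lambda$ from this determinant. Let the columns of $O_i$ be an orthonormal basis of $\mathrm{span}\{B_i\omega^j:j\le k\}$, and let $O=\mathrm{diag}(O_1,\dots,O_k)$. Then $\mathcal T=\mathcal TOO^\top$. By the Schur complement formula,
\begin{equation*}
O^\top\Lambda^{-1}O\succeq(O^\top\Lambda O)^{-1}=(I+K)^{-1},\qquad K\triangleq kO^\top\mathcal B^\top\mathcal BO .
\end{equation*}
The diagonal blocks of $\mathcal B^\top\mathcal B$ are $a_i^2B_iB_i^\top$, and each $O_i$ has at most $k$ columns. Thus $\tr K\le k^2|a|^2/\rho\le64k^3/\rho$. With $F=O^\top\mathcal T^\top(N')^{-1}\mathcal TO$, the matrix determinant lemma gives
\begin{equation}\label{eq:det}
\det(N'+\mathcal T\Lambda^{-1}\mathcal T^\top)\ge\det N'\,\frac{\det(I+K+F)}{\det(I+K)}
\ge e^{-\tr K}\det N'\det(I+F)=e^{-\tr K}\det(N'+\mathcal T\mathcal T^\top).
\end{equation}
The matrix $N'+\mathcal T\mathcal T^\top$ is block diagonal. Its $i$th block is the Gram matrix of the vectors $(B_i\omega^j,\nu_ie_j)$, $j\le k$, where $e_j$ is the $j$th coordinate vector of $\R^k$. By Gram--Schmidt,
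\begin{equation}\label{eq:gram}
\det(N'+\mathcal T\mathcal T^\top)\ge\prod_{i,j}\left(\nu_i^2+\mathrm{dist}^2\bigl(B_i\omega^j,\ \mathrm{span}\{B_i\omega^l:l<j\}\bigr)\right).
\end{equation}

Substitute \eqref{eq:density}--\eqref{eq:gram} into \eqref{eq:copies}. In the resulting expectation, condition on $b$ and add $B_ib$ to each span. This can only decrease the distances. Each distance then has the form $|\Pi_iB_ig^j|$, where $\Pi_i$ is an orthogonal projection that depends only on $b,g^1,\dots,g^{j-1}$ and has a kernel of dimension at most $k$. Integrating out $g^k,\dots,g^1$ in this order yields
\begin{equation}\label{eq:moment}
(\E_cZ_m^k)^{1/k}\le(2\pi)^{-k/2}e^{32k^2/\rho}\,\Theta_m,\qquad
\Theta_m\triangleq\sup_{b,\Pi_1,\dots,\Pi_k}\E\Bigl[h_m(b+g)\prod_i\bigl(\nu_i^2+|\Pi_iB_ig|^2\bigr)^{-1/2}\Bigr].
\end{equation}
Here $g\sim\N(0,I_D)$, and the supremum is over deterministic vectors $b$ and deterministic projections of this kind. In particular, $\Theta_m$ does not depend on $y$.

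\emph{Step 3: a mixture of Gaussians.} Fix $b$ and the $\Pi_i$. Apply $x^{-1/2}=(2\pi)^{-1/2}\int_\R e^{-xu^2/2}du$ to each factor in \eqref{eq:moment}. With $T_u=\sum_iu_i^2B_i^\top\Pi_iB_i$, the expectation there equals
\begin{equation*}
(2\pi)^{-k/2}\int_{\R^k}w(u)\,\E_{x\sim\N(b,(I+T_u)^{-1})}h_m(x)\,du,\qquad
w(u)\triangleq e^{-u^\top Nu/2}\det(I+T_u)^{-1/2}.
\end{equation*}
We have $\|T_u\|\le|u|^2/\rho$ and $u^\top Nu+\tr T_u\ge(1-k/\rho)|u|^2$. By \eqref{eq:concave},
\begin{equation}\label{eq:w}
w(u)\le(1+|u|^2/\rho)^{-(\rho-k)/2}.
\end{equation}
Let $Y_u=\sum_i(u_i^2-1)H_i$ and $\beta(u)=\max\{0,\lambda_{\max}(Y_u)\}$. Since $J\succeq I$, we have $I+T_u\preceq J+Y_u\preceq(1+\beta(u))J$. By \eqref{eq:mix}, the inner expectation is at most $(1+\beta(u))^p[h_m]_{J^{-1}}$. It remains to bound
\begin{equation*}
\mathcal I\triangleq(2\pi)^{-k/2}\int_{\R^k}w(u)(1+\beta(u))^p\,du .
\end{equation*}

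For $|u|>8\sqrt k$, use \eqref{eq:w}, $\beta(u)\le|u|^2/\rho$, and $k+2p\le\rho/2$. The integrand is at most
\begin{equation*}
(1+|u|^2/\rho)^{-\rho/4}\le\bigl(1+|u|^2/(4k)\bigr)^{-k}\le(4k/|u|^2)^k .
\end{equation*}
By \eqref{eq:tail}, this region contributes at most $1$ to $\mathcal I$.

For $|u|\le8\sqrt k$, \eqref{eq:w} and $x-x^2/2\le\log(1+x)\le x$ give $w(u)\le\exp(-|u|^2/2+Ck^2/\rho)$. This region therefore contributes at most $e^{Ck^2/\rho}\,\E e^{p\beta(u)}$, where now $u\sim\N(0,I_k)$. By \eqref{eq:log}, $\log\E e^{p(u_i^2-1)H_i}\preceq2p^2H_i^2$. Set $V=2p^2\sum_iH_i^2$, so that $\|V\|\le2kp^2/\rho^2$ and $\tr V\le2kp^2/\rho\le\rho^2$. To avoid a factor of $D$, we use the nonnegative function $e^x-1-x$, as in \cite{minsker}. Since $e^x\le2+2(e^x-1-x)$ and $\E Y_u=0$, the inequality \eqref{eq:tropp} gives
\begin{equation*}
\E e^{p\beta(u)}\le2+2\,\E\tr\left(e^{pY_u}-I-pY_u\right)\le2+2\tr(e^V-I)\le2+2e^{\|V\|}\tr V .
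\end{equation*}
Thus $\mathcal I\le5\rho^2\exp(Ck^2/\rho+2kp^2/\rho^2)$, uniformly in $b$ and the $\Pi_i$. Combining this with \eqref{eq:start}, \eqref{eq:holder}, \eqref{eq:psi}, and \eqref{eq:moment} proves the lemma.
\end{proof}

\subsection{Chaining the Blocks}\label{app:chain}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By conditioning on the seed, we may assume that the learner is deterministic. Since $c_n$ is independent of $(z_n,M_n)$, the best prediction from $(M_n,c_n)$ is $\langle c_n,\tilde z\rangle$ with $\tilde z=\E[z_n\mid M_n]$. Its loss is $\sigma_n^2+\E|z_n-\tilde z|^2$. Therefore, \eqref{eq:main} follows from \eqref{eq:weighted} with $W=I$ and $\tau=\sigma_n^2$.

To prove \eqref{eq:weighted}, set
\begin{equation*}
p=\lceil\varepsilon r\rceil,\qquad k=\lceil\varepsilon^2r\rceil,\qquad\rho=r/2 .
\end{equation*}
Since $\varepsilon^6\ge1/r$, these values meet the conditions of Lemma \ref{lem:block} when $\varepsilon_0$ is small enough. Define
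\begin{equation*}
h_n(z,m)=\left(\tau+|W^{1/2}(z-\tilde z(m))|^2\right)^{-p}.
\end{equation*}
Let $h_t(z,m)$ be the expectation of $h_n(z_n,M_n)$ when the system and the learner are started from $z_t=z$ and $M_t=m$. Our potential is
\begin{equation*}
U_t\triangleq\max_m\,[h_t(\cdot,m)]_{P_t}.
\end{equation*}

\emph{The last round.} Let $x\sim\N(b,\lambda P_n)$ with $0<\lambda\le1$, and let $X=(\tau+|W^{1/2}x|^2)/(\lambda\bar s)$. The Laplace transform of the squared norm of a Gaussian is largest when the mean is zero. Hence, for $\theta>0$, \eqref{eq:concave} gives
\begin{equation*}
\E e^{-\theta X}\le e^{-\theta\tau/\bar s}\det\left(I+\tfrac{2\theta}{\bar s}W^{1/2}P_nW^{1/2}\right)^{-1/2}\le(1+2\theta/r)^{-r/2}.
\end{equation*}
The right side is the Laplace transform of $\chi^2_r/r$. The function $X^{-p}$ is a positive mixture of the functions $e^{-\theta X}$, so $\E X^{-p}\le\E(\chi_r^2/r)^{-p}=\prod_{j=1}^p(1-2j/r)^{-1}$. Therefore,
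\begin{equation}\label{eq:terminal}
U_n\le\bigl(\bar s\,(1-2p/r)\bigr)^{-p}.
\end{equation}

\emph{One block.} We claim that, for $1\le l\le k$ and $t+l\le n$,
\begin{equation}\label{eq:step}
U_t\le e^{C\varepsilon^4r}\,U_{t+l}.
\end{equation}
Fix $m$, $b$, and $\lambda\in(0,1]$. Start the process from $M_t=m$ and $z_t\sim\N(b,\lambda P_t)$. Split each process noise and each measurement noise in the block into two independent Gaussian parts, with fractions $\lambda$ and $1-\lambda$ of its covariance. Condition on the second parts. Then
\begin{equation*}
z_{t+i}=b_i+\sqrt\lambda\,G_i\omega,\qquad 0\le i\le l .
\end{equation*}
Here the $b_i$ are deterministic, and the standard Gaussian vector $\omega$ collects the randomness of $z_t$ and the first parts of the process noise. The matrices $G_i$ are those that generate the centered path of \eqref{eq:lgds} from covariance $P_t$ at round $t$. In particular, $V_i=G_iG_i^\top$ satisfies $V_0=P_t$ and $V_{i+1}=\Gamma_{t+i}V_i\Gamma_{t+i}^\top+Q_{t+i}$.

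Assumption \ref{as:r} gives $P_j^+\preceq P_j\preceq(1+1/r)P_j^+$ for $j\le n$. By induction,
\begin{equation}\label{eq:open}
P_{t+i}\preceq V_i\preceq(1+1/r)^iP_{t+i}\preceq2P_{t+i}.
\end{equation}
For $0\le i<l$, set
\begin{equation*}
v_i=\sigma_{t+i}^2+\tr V_i,\qquad B_i=G_i/\sqrt{v_i},\qquad\nu_i=\sigma_{t+i}/\sqrt{v_i}.
\end{equation*}
By \eqref{eq:open}, $v_i\ge s_{t+i}$ and $\|H_i\|\le2/r=1/\rho$. Given $c_{t+i}$, the measurement $y_{t+i}$ is a known affine function of $\langle c_{t+i},B_i\omega\rangle+\nu_i\eta_i'$, where $\eta_i'$ is standard Gaussian. Hence $M_{t+l}$ is a choice of index as in Lemma \ref{lem:block}. If $l<k$, we add $k-l$ dummy measurements with $B_i=0$ and $\nu_i=1$. We apply the lemma to the functions
\begin{equation*}
\tilde h_{m'}(\omega)=h_{t+l}\bigl(b_l+\sqrt\lambda\,G_l\omega,\ m'\bigr),\qquad m'\in\{0,1\}^S .
\end{equation*}

We need to compare $J$ with the Riccati recursion. By Lemma \ref{lem:riccati}(b), $P_{t+l}$ is the conditional covariance of $G_l\omega$ given observations of $G_i\omega$, $i<l$, with independent Gaussian noises of covariance $s_{t+i}I+P_{t+i}$. That is,
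\begin{equation*}
P_{t+l}=G_lJ_*^{-1}G_l^\top,\qquad J_*\triangleq I+\sum_{i<l}G_i^\top(s_{t+i}I+P_{t+i})^{-1}G_i .
\end{equation*}
Since $s_{t+i}I+P_{t+i}\preceq(1+1/r)v_iI$, the $i$th summand is at least $(1-1/r)H_i$. It follows that $J\preceq J_*+(2k/r^2)I\preceq(1+2k/r^2)J_*$, and so $G_lJ^{-1}G_l^\top\succeq(1+2k/r^2)^{-1}P_{t+l}$. By \eqref{eq:mix},
\begin{equation*}
[\tilde h_{m'}]_{J^{-1}}\le\lambda^{-p}(1+2k/r^2)^p\,U_{t+l}.
\end{equation*}
Now apply Lemma \ref{lem:block} and average over the conditioned noise. Multiply by $\lambda^p$ and take the supremum over $m$, $b$, and $\lambda$. This gives
\begin{equation*}
U_t\le\exp\left(C\left(\frac Sk+\frac{k^2}r+\frac{kp^2}{r^2}+\log r\right)\right)U_{t+l}.
\end{equation*}
Each of the four terms is $O(\varepsilon^4r)$, because $S\le\varepsilon^6r^2$ and $\varepsilon^4r\ge r^{1/3}$. This proves \eqref{eq:step}.

\emph{All blocks.} There are at most $1+n/k$ blocks. Jensen's inequality, \eqref{eq:step}, and \eqref{eq:terminal} give
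\begin{equation*}
\left(\tau+\E|W^{1/2}(z_n-\tilde z)|^2\right)^{-p}\le\E\,h_n(z_n,M_n)\le U_0\le e^{C\varepsilon^4r(1+n/k)}\bigl(\bar s\,(1-2p/r)\bigr)^{-p}.
\end{equation*}
Raise both sides to the power $-1/p$. Since $\varepsilon^4r(1+n/k)/p\le\varepsilon^3+\varepsilon n/r$ and $p/r\le2\varepsilon$, we obtain \eqref{eq:weighted}.
\end{proof}

\section{Proof of Theorem \ref{thm:steady}}\label{app:steady}

\begin{proof}
Since $P\succeq Q$, we have $\mu\le1$. Let $T=\lceil\mu^{-1}\log(1/\varepsilon)\rceil$, $t_0=n-T$, and $\theta_j=1-(1-\mu)^j$. For $0\le j\le T$, split $\xi_{t_0+j}$ and $\eta_{t_0+j}$ into independent Gaussian parts. Choose the first parts to have covariances
\begin{equation*}
Q_j'=\theta_jQ+(1-\theta_j)\mu P\preceq Q\qquad\text{and}\qquad\theta_j\sigma^2\le\sigma^2,
\end{equation*}
respectively. Condition on the second parts, the seed, $z_{t_0}$, and $M_{t_0+1}$. The first part of $\xi_{t_0}$ is independent of these variables, as are all later first parts and features.

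After subtracting deterministic offsets from the states, rounds $t_0+1,\dots,n$ form a time-varying system \eqref{eq:lgds} with initial covariance $Q_0'=\theta_1P$. The learner induces an $S$-bit learner for this system with the same conditional loss, since the offsets can be absorbed into the maps $f_t$ and $F_t$.

The update $P\mapsto P^+$ is homogeneous in $(P,\sigma^2)$, and $\Gamma P^+\Gamma^\top=P-Q$. Hence the recursion \eqref{eq:riccati} for the new system maps $\theta_jP$ to $\theta_j(P-Q)+Q_j'=\theta_{j+1}P$. Its loss at round $t_0+j$ is $\theta_js$, and its effective dimension is $r$. Applying Theorem \ref{thm:lower} and averaging gives $\ell_n\ge\theta_Ts\exp(-C\varepsilon(1+T/r))$. The claim follows from $\theta_T\ge1-\varepsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

\begin{proof}
(a) Let $u$ be the number of eigenvalues of $\Gamma$ outside the unit circle. Since $1\le2\mathcal H\le u\kappa/d$, we have $u\ge d/\kappa$. The real Schur form provides $F\in\R^{u\times d}$ with orthonormal rows and a matrix $\Gamma_u$ such that $F\Gamma=\Gamma_uF$ and $|\det\Gamma_u|=e^{\mathcal H}$.

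Write $P_t^+=P_t^{1/2}KP_t^{1/2}$ with $K=(s_tI+P_t)(s_tI+2P_t)^{-1}$. Then $K\preceq I$ and $\det K\ge e^{-\tr P_t/s_t}\ge e^{-1}$. By eigenvalue interlacing, every compression of $K$ also has determinant at least $e^{-1}$. Thus
\begin{equation*}
\det(FP_t^+F^\top)\ge e^{-1}\det(FP_tF^\top).
\end{equation*}
Let $D_t=\det(FP_tF^\top)^{1/u}$. Minkowski's determinant inequality gives
\begin{equation*}
D_{t+1}\ge e^{(2\mathcal H-1)/u}D_t+\lambda_{\min}(Q)\ge e^{2\delta/d}D_t+\frac{\sigma^2}{\kappa d^2}.
\end{equation*}
Using $\tr P_t\ge uD_t$ and $e^{2\delta/d}-1\le2/d$, we obtain
\begin{equation*}
s_t\ge\sigma^2+\frac{\sigma^2}{2\kappa^2}\left(e^{2\delta t/d}-1\right)\ge\frac{\sigma^2}{2\kappa^2}e^{2\delta t/d}.
\end{equation*}
By Lemma \ref{lem:riccati}(c), Assumption \ref{as:r} holds with $r=d/(4\kappa)$. Choose $c$ and $d_0$ so that $\varepsilon\le\varepsilon_0$ and $4C\kappa\varepsilon\le\delta$, where $C$ is the constant of Theorem \ref{thm:lower}. That theorem then gives the claim.

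(b) Let $X=(\Gamma\Gamma^\top-I)_++\frac\delta dI$, where $(\cdot)_+$ denotes the positive part. Since $\Gamma$ is normal, it commutes with $X$, and its singular values are the moduli of its eigenvalues. From $x-1\le x\log x$ we get, for large $d$,
\begin{equation*}
\tr X+\|X\|\le2\mathcal H\left(1+\frac\kappa d\right)+\delta+\frac{\kappa+\delta}d\le1-\frac\delta2 .
\end{equation*}
Let $v=2\kappa\sigma^2/\delta^2$, $P=vX$, and $s=\sigma^2+\tr P$. Then $sI+P\preceq vI$, so Lemma \ref{lem:riccati}(b) gives $P^+\preceq vX(I+X)^{-1}$. Since $\Gamma\Gamma^\top\preceq I+X-\frac\delta dI$,
\begin{equation*}
\Gamma P^+\Gamma^\top+Q\preceq vX-\frac{v\delta}dX(I+X)^{-1}+Q\preceq P-\frac{v\delta^2}{2d^2}I+Q\preceq P .
\end{equation*}
By monotonicity, $P_t\preceq P$ and $s_t\le v$ for all $t$. Apply Theorem \ref{thm:upper} with $\zeta=1$, $q=\sigma^2/(\kappa d^2)$, and $Z=ne^{\kappa n/d}\tr Q$.
\end{proof}

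\section{Proof of Theorem \ref{thm:compare}}\label{app:compare}

We first bound the error of the Kalman filter. The bound uses the fact that little error remains along recently measured directions.

\begin{lemma}\label{lem:kalman}
For the LGDS \eqref{eq:example}, let $m_t=\ell_t^{\mathrm K}-\sigma^2$. Let $2\le k\le d-2$ and $\bar\gamma=\max\{1,\gamma^{2k}\}$, and define
\begin{equation*}
w=\frac{\bar\gamma}{d-k-1}\left(k\sigma^2+\frac{k(k+1)}{2d}\right),\qquad
f(m)=\gamma^2\left(m-\frac{(m-w)_+^2}{(d-k+2)(m+\sigma^2)}\right)+\frac1d .
\end{equation*}
If $\bar m\ge\bar\gamma k/d$ and $f(\bar m)\le\bar m$, then $m_t\le\bar m$ for all $t$.
\end{lemma}

\begin{proof}
Let $e_t$ be $z_t$ minus its conditional mean given the past data, so that $m_t=\E|e_t|^2$. For $t\le k$, we have $m_t\le\E|z_t|^2\le\bar\gamma k/d$.

Now let $t\ge k$. Let $X$ have rows $c_{t-1}^\top,\dots,c_{t-k}^\top$, and set $G=XX^\top$ and $\Pi=X^\top G^{-1}X$. The vector $\tilde y=(\gamma^jy_{t-j})_{j=1}^k$ equals $Xz_t+\nu$, where
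\begin{equation*}
\E[\nu_j\nu_l\mid X]=G_{jl}N_{jl}+\gamma^{2j}\sigma^2\mathbf 1\{j=l\},\qquad
N_{jl}=d^{-2}\sum_{i=0}^{\min(j,l)-1}\gamma^{2i}\ge0 .
\end{equation*}
The conditional mean estimates $\Pi z_t$ at least as well as $X^\top G^{-1}\tilde y$ does. Hence $\E|\Pi e_t|^2\le\E[\nu^\top G^{-1}\nu]$.

The variable $1/(G^{-1})_{jj}$ is the squared distance from row $j$ to the span of the other rows. It has law $\chi^2_{d-k+1}$, and $G_{jj}$ exceeds it by an independent $\chi^2_{k-1}$ variable. Therefore,
\begin{equation*}
\E(G^{-1})_{jj}=\frac1{d-k-1},\qquad\E\left[(G^{-1})_{jj}G_{jj}\right]=\frac{d-2}{d-k-1}\ge1 .
\end{equation*}
Since $\sum_l(G^{-1})_{jl}G_{jl}=1$ and the rows are exchangeable, $\E[(G^{-1})_{jl}G_{jl}]\le0$ for $j\ne l$. Dropping these terms and using $N_{jj}\le\bar\gamma j/d^2$ gives $\E|\Pi e_t|^2\le w$.

Let $m^\perp=\E|(I-\Pi)e_t|^2$, so that $(m_t-w)_+\le m^\perp\le m_t$. Correct the estimate by $a(I-\Pi)c_t(\langle c_t,e_t\rangle+\eta_t)$, where $a$ is a scalar. The resulting mean squared error is
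\begin{equation*}
m_t-2am^\perp+a^2\bigl((d-k)(m_t+\sigma^2)+2m^\perp\bigr).
\end{equation*}
The Kalman filter does at least as well for every $a$, so $m_{t+1}\le f(m_t)$. The function $f$ is increasing, because the derivative of $(m-w)_+^2/(m+\sigma^2)$ is at most $1$. The claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
(a) Let $\alpha=10^{-3}$, $k=\lfloor d/3\rfloor$, and $\bar m=0.83$. As $d\to\infty$, we have $w\to\alpha/2+1/12<0.084$. Since $\gamma<1$,
\begin{equation*}
\limsup_{d\to\infty}\ d\,\bigl(f(\bar m)-\bar m\bigr)\le1-\frac32\cdot\frac{0.746^2}{0.831}<0 .
\end{equation*}
Lemma \ref{lem:kalman} gives $\ell_t^{\mathrm K}\le0.831$ for large $d$.

By Lemma \ref{lem:riccati}(c), the recursion \eqref{eq:riccati} has a fixed point $P=(m/d)I$. Since $(1-1/d)m\le\tr P^+\le m$, the equation $m=\gamma^2\tr P^++1/d$ implies $1/(1+\alpha)\le m\le1/\alpha$. Thus $s=m+\alpha\ge1$ and $r\ge d$, and we may take $\mu=\alpha/d$. Theorem \ref{thm:steady} gives $\liminf_t\ell_t\ge0.999$ when $c$ is small and $d$ is large.

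(b) Let $k=\lfloor(1-\frac1{4\mathcal H})d\rfloor$. Then $\bar\gamma\le e^{2\mathcal H}$, and $w\le w_0$ for large $d$, where $w_0$ depends only on $\mathcal H$. Choose a constant $\bar m\ge\max\{e^{2\mathcal H},w_0\}$ with $(\bar m-w_0)^2/(\bar m+1)\ge3\bar m/4$. Then
\begin{equation*}
\limsup_{d\to\infty}\ d\,\bigl(f(\bar m)-\bar m\bigr)\le2\mathcal H\bar m-3\mathcal H\bar m+1<0,
\end{equation*}
so Lemma \ref{lem:kalman} gives $\ell_t^{\mathrm K}\le\bar m+1$. The lower bound is Theorem \ref{thm:threshold}(a) with $\kappa=4\mathcal H$ and $\delta=\min\{\mathcal H-1/2,\,1/4\}$.
\end{proof}

\end{document}
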